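\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[title]{appendix}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\nm}[1]{\left\|#1\right\|}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}
\title{\textbf{Joint Community Detection and Group Synchronization with Equivariant Outliers:\\ Three Communities Are Easier Than Two}}
\author{Claude}
\date{Autonomous unpublished manuscript}
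\maketitle

\begin{abstract}
Guarantees for joint community detection and group synchronization treat measurements across communities as independent uniform noise. An alignment routine that commutes with the group action behaves differently: between agents of communities $k$ and $l$ it returns $\bm R_i\bm T_{kl}\bm R_j^\top$, where $\bm T_{kl}$ aligns the two class templates. This paper determines the recovery thresholds for such measurements. With two communities, they add no information about the partition. With $K\geq3$ communities and generic $\bm T$, weak recovery is possible if and only if the average degree exceeds one, even when the graph is independent of the partition. Given $\bm T$, a least-squares method attains this threshold in polynomial time. For planar rotations the threshold is also attained when $\bm T$ is unknown, and, separately, under a constant level of adversarial noise. At logarithmic degree we find the sharp threshold of exact recovery for every $\bm T$, and attain it in polynomial time without knowing $\bm T$.
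\end{abstract}

\noindent{\bf Keywords:} Community detection, group synchronization, holonomy, stochastic block model, giant component, effective resistance

\section{Introduction}
Pairwise alignments can reveal communities that the edges of a network cannot. The standard example is class averaging in cryo-electron microscopy, where rotated images of a few views must be sorted and aligned together \cite{LS}. In the usual model \cite{FKZ1}, each of $n$ agents has one of $K$ labels and an element $\bm R_i$ of a group $\G$. Two agents are joined with probability $p$ if their labels agree and with probability $q$ otherwise. An edge inside a community carries $\bm R_i\bm R_j^\top$, and every other edge carries an independent uniform element of $\G$.

Chen, Cheng and So \cite{CCS} call this the \textit{stochastic group block model} (SGBM). They analyze a \textit{Generalized Power Method} (GPM) and obtain conditions for exact recovery that go beyond the limit of the ordinary stochastic block model (SBM). They attribute the gain to cancellation among the uniform outliers. The semidefinite \cite{FKZ1}, spectral \cite{FKZ2} and multi-frequency \cite{WZ} methods are built on the same assumption. So are the information limits of Fan and Zhao \cite{FZ} for two communities and a finite group.

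This paper asks what remains of the gain when the outliers come from the same routine as the good measurements. Suppose that agent $i$ holds a rotated copy $\bm R_i\cdot X_k$ of the template $X_k$ of its class, and that two objects are aligned by minimizing a $\G$-invariant distance with a unique minimizer. If $\bm T_{kl}$ is the best alignment of $X_l$ to $X_k$, the routine returns
\[
\bm A_{ij}=\bm R_i\bm T_{kl}\bm R_j^\top
\]
for agents of classes $k$ and $l$. When the $\bm R_i$ are uniform, these measurements are independent and uniform on any forest, as they are in the SGBM. The two models differ only along cycles. We show that this difference changes the thresholds, in a way that depends on whether $K=2$ or $K\geq3$.

\subsection{Contributions}
\begin{itemize}
\item For $K\geq3$ and generic $\bm T$, the threshold of weak recovery is the appearance of the giant component, and it is attained in polynomial time (Theorem \ref{thm:main}). There is no Kesten--Stigum condition on $p-q$, and $p=q$ is allowed. For $K=2$, the measurements are independent of the labels given the graph (Proposition \ref{prop:flat}).
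\item For $\SO(2)$, the group used in class averaging, the same threshold is attained without knowledge of $\bm T$. With $\bm T$ given, it is attained after any adversarial perturbation of sufficiently small constant mean square (Theorem \ref{thm:planar}).
\item For $p=\alpha\log n/n$ and $q=\beta\log n/n$, we find the threshold of exact recovery for every $\bm T$ (Theorem \ref{thm:exact}). For generic $\bm T$ and $K\geq3$ the condition is
\[
(K-2)\beta+\min\big\{(\sqrt\alpha-\sqrt\beta)^2,\ \alpha\big\}>K,
\]
in place of the condition $(\sqrt\alpha-\sqrt\beta)^2>K$ of the SBM \cite{AS}.
\end{itemize}

We know of no earlier analysis of this model. The closest viewpoint is that of Gao, Brodzki and Mukherjee \cite{GBM}, who describe synchronization through holonomy and give a heuristic for cutting a graph into synchronizable parts. Several of our ingredients come from elsewhere. Winding numbers of $3$-colorings appear in graph recoloring \cite{CHJ}. Turning an integer cocycle into circle-valued coordinates by least squares is the method of \cite{SMV}. Our cluster centers are the Abel--Jacobi image of the complete graph \cite{BHN,KS}. Transience governs the synchronization of translations on grids \cite{AMMSS}. The threshold in Theorem \ref{thm:exact} is of Chernoff--Hellinger type \cite{AS,YP}, and its algorithm follows the leave-one-out scheme of \cite{GMZZ}.

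\subsection{Organization}
Section \ref{sec:prelim} collects facts about sparse graphs. Section \ref{sec:form} defines the model and reduces it to a linear one, and Section \ref{sec:method} gives the least-squares method. Section \ref{sec:main} states the theorems and proves the first. Section \ref{sec:exact} gives the algorithm for exact recovery, and Section \ref{sec:conc} concludes. The remaining proofs are in the Appendix.

\subsection{Notations}
The parameters $K$, $d$ and $\bm T$ are fixed as $n\to\infty$, and ``whp'' means with probability tending to one. We write $|\cdot|$ for the maximum norm on $\R^r$ and for the distance it induces on $\R^r/\Z^r$. The operator and Frobenius norms are $\nm\cdot$ and $\nm\cdot_F$. We put $\chi(x)=\exp(2\pi\mathrm ix)$. Running times count exact operations on real numbers.

\section{Preliminaries}\label{sec:prelim}
\subsubsection*{Community detection}
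The labels $C^*(i)$ are independent and uniform on $[K]$. Given the labels, the graph $G=([n],E)$ contains each pair independently, with probability $p$ if the labels agree and $q$ otherwise. An estimator $\widehat C$ achieves \textit{exact recovery} if whp it equals $C^*$ up to a permutation of $[K]$. It achieves \textit{weak recovery} if, for some constant $c>0$, whp it agrees with $C^*$ on at least $(1/K+c)n$ agents up to a permutation.

In the constant-degree region we write
\[
p=\frac an,\qquad q=\frac bn,\qquad \lambda=\frac{a+(K-1)b}{K},\qquad a\geq0,\ b>0.
\]
Let $\mathcal T$ be the Galton--Watson tree with root $o$ and Poisson$(\lambda)$ offspring. Give $o$ a uniform label. Each child keeps the label of its parent with probability $a/(K\lambda)$ and takes each other label with probability $b/(K\lambda)$. A \textit{local function} is a bounded function of the labeled ball of some fixed radius around a vertex. Let $G_0=(V_0,E_0)$ be the largest component of $G$.

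\begin{prop}[{\cite[Chapter 3]{vdH}; \cite[Theorems 3.1, 3.6, 3.9, 3.16]{BJR}}]\label{prop:known}
For every local function $\Phi$, $n^{-1}\sum_i\Phi(i)\to\E\Phi(o)$ in probability. Whp $\sum_i\deg(i)^2=O(n)$. If $\lambda>1$, then in addition:\\
(i) $|V_0|/n\to\Pr(|\mathcal T|=\infty)>0$ in probability, and whp every other component has size $o(n)$;\\
(ii) whp $G_0$ has diameter $O(\log n)$;\\
(iii) for every $\delta>0$ there is $\kappa>0$ such that whp the deletion of any $\kappa n$ or fewer edges leaves a component with at least $|V_0|-\delta n$ vertices.
\end{prop}

Lying in a component of size at least $M$ is a local property. Letting $M\to\infty$ and using (i), we obtain for $\lambda>1$
\begin{equation}\label{eq:lln}
\frac1n\sum_{i\in V_0}\Phi(i)\to\E\big[\Phi(o)\mathbf 1\{|\mathcal T|=\infty\}\big]\quad\text{in probability.}
\end{equation}

\subsubsection*{Least squares on a graph}
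A \textit{form} is a real function on oriented edges with $\theta_{ij}=-\theta_{ji}$. Inner products and norms of forms count each edge once. The gradient is $(\nabla f)_{ij}=f_j-f_i$, and its adjoint is $(\nabla^*\theta)_i=\sum_{j\sim i}\theta_{ji}$. For a form $\theta$ on $G_0$, let $\LS(\theta)$ be the mean-zero function $f$ minimizing $\nm{\theta-\nabla f}_2$. The map $\LS$ is linear, and $\LS(\nabla f)-f$ is constant. Vector-valued forms are treated one coordinate at a time.

The giant component has no uniform spectral gap. The following weaker property will be enough.

\begin{lem}\label{lem:poincare}
Let $\lambda>1$ and $t,\delta>0$. There is $\kappa>0$ such that whp every $g:V_0\to\R$ with $\nm{\nabla g}_1\leq\kappa n$ is within $t$ of any given median at all but $\delta n$ vertices.
\end{lem}
\begin{proof}
Let the median be $0$, and suppose that $g>t$ at more than $\delta n/2$ vertices. For each $y\in(0,t)$, the set $\{g>y\}$ and its complement in $V_0$ both have at least $\delta n/2$ elements. By Proposition \ref{prop:known}(i) and (iii), more than $\kappa'n$ edges join them, for a constant $\kappa'>0$. Integration over $y$ gives $\nm{\nabla g}_1>\kappa'tn$. The same applies to $-g$, so $\kappa=\kappa't$ works.
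\end{proof}

The effective resistance from $o$ to infinity in $\mathcal T$ is
\[
\Res=\inf\big\{\nm\varphi_2^2:\ \nabla^*\varphi=\mathbf 1_o\big\},
\]
which is infinite when $\mathcal T$ is finite. For $\lambda>1$ it is finite almost surely on non-extinction \cite{LP}. By the series and parallel laws, $1/\Res=\sum_j1/(1+\Res_j)$, where the $\Res_j$ belong to the subtrees of the children of $o$. The law of large numbers therefore gives
\begin{equation}\label{eq:res}
\Res\to0\ \text{ in probability, conditionally on }\deg(o)=\Delta,\text{ as }\Delta\to\infty.
\end{equation}
This remains true if one of the subtrees is conditioned arbitrarily.

\section{Problem formulation}\label{sec:form}
\subsection{The probabilistic model}
Let $\G\in\{\OO(d),\SO(d)\}$, and fix $\bm T_{kl}\in\G$ for $k,l\in[K]$ with $\bm T_{kk}=\bm I_d$ and $\bm T_{lk}=\bm T_{kl}^\top$. The \textit{equivariant block model} draws $(C^*,G)$ as above, draws independent Haar elements $\bm R_i^*\in\G$, and reveals the block matrix
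\begin{equation}\label{eq:model}
\bm A_{ij}=\begin{cases}\bm R^*_i\,\bm T_{C^*(i)C^*(j)}\,\bm R_j^{*\top},&\{i,j\}\in E,\\ \bm0,&\text{otherwise.}\end{cases}
\end{equation}
Replacing $\bm R_i^*$ by $\bm R_i^*\bm T_{C^*(i)1}$ and $\bm T_{kl}$ by $\bm T_{1k}\bm T_{kl}\bm T_{l1}$ leaves $\bm A$ unchanged. The new group elements are again Haar and independent of $(C^*,G)$. We therefore assume that $\bm T_{1k}=\bm I_d$ for all $k$. The remaining
\[
r=\binom{K-1}{2}
\]
entries $\bm T_{kl}$, $2\leq k<l\leq K$, are the \textit{holonomies}. We call $\bm T$ \textit{flat} if they all equal $\bm I_d$, which is automatic for $K=2$.

\begin{prop}\label{prop:flat}
If $\bm T$ is flat, then $\bm A$ and $C^*$ are conditionally independent given $G$.
\end{prop}
\begin{proof}
Every edge carries $\bm R_i^*\bm R_j^{*\top}$, and $\bm R^*$ is independent of $(C^*,G)$.
\end{proof}

Hence weak recovery of two communities is possible exactly when $(a-b)^2>2(a+b)$, as in the SBM \cite{Mas,MNS1,MNS2}.

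\begin{rmk}
The separation condition used for GPM in \cite{CCS} gains nothing from \eqref{eq:model}, for any $K$. Let $\bm V^*$ have the block $\bm R_i^*$ in position $(i,C^*(i))$ and zeros elsewhere. Then $(\bm A\bm V^*)_{il}=D_{il}\bm R_i^*\bm T_{C^*(i)l}$, where $D_{il}$ is the number of neighbors of $i$ with label $l$. Its nuclear norm is $dD_{il}$, so the condition compares only neighbor counts.
\end{rmk}

A word in the holonomies and their inverses has an \textit{exponent vector} in $\Z^r$, which lists the total exponent of each holonomy.

\begin{defi}
$\bm T$ is \emph{generic} if any two words whose values have the same trace have the same exponent vector up to sign.
\end{defi}

For $\G=\SO(2)$ with holonomy angles $2\pi\tau_1,\dots,2\pi\tau_r$, this says that $1,\tau_1,\dots,\tau_r$ are rationally independent.

\begin{lem}
If $\G=\SO(d)$ with $d\geq2$, or $\G=\OO(d)$ with $d\geq3$, then Haar-almost every $\bm T$ is generic.
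\end{lem}
\begin{proof}
Fix two words with exponent vectors $\bm m\neq\pm\bm m'$. The difference of their traces is real-analytic on each connected component of $\G^r$. Each component contains a family of tuples in which the holonomies rotate the first coordinate plane by arbitrary angles $2\pi\bm\tau$ and act on the other coordinates by fixed signs. On this family the difference is $2\cos2\pi\ip{\bm m,\bm\tau}-2\cos2\pi\ip{\bm m',\bm\tau}$ plus a constant, which is not identically zero. So its zero set is null. There are countably many pairs of words.
\end{proof}

\subsection{Reformulation of the problem}
Let $K\geq3$, and index the standard basis $\bm e_{kl}$ of $\Z^r$ by the pairs $2\leq k<l\leq K$. For such pairs put $\bm w(k,l)=-\bm w(l,k)=\bm e_{kl}$, and let $\bm w$ vanish on all other pairs. Thus $\bm w(k,l)$ is the exponent vector of $\bm T_{kl}$. Define
\[
\bm x_k=\frac1K\sum_l\bm w(l,k),\qquad \bm s(k,l)=\bm w(k,l)-(\bm x_l-\bm x_k).
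\]

\begin{lem}\label{lem:harm}
(i) $\bm s(k,k)=\bm0$, $|\bm s(k,l)|\leq1$, and $\sum_l\bm s(k,l)=\bm0$.\\
(ii) The points $\bm x_k$ lie in $K^{-1}\Z^r$ and are distinct modulo $\Z^r$.\\
(iii) For $2\leq k<l$, both $\bm w$ and $\bm s$ sum to $\bm e_{kl}$ around the triangle $1\to k\to l\to1$.
\end{lem}
\begin{proof}
The $(k,l)$-coordinate of $\bm x_j$ is $-1/K$ for $j=k$, is $1/K$ for $j=l$, and is $0$ otherwise. These three values are distinct modulo $1$, and every label other than $1$ belongs to some pair. This gives (ii). The coordinates of $\bm s$ lie in $\{0,\pm1/K,\pm(1-2/K)\}$. Since $\sum_l\bm x_l=\bm0$, we have $\sum_l\bm s(k,l)=-K\bm x_k+K\bm x_k=\bm0$. Part (iii) follows from the definitions.
\end{proof}

The \textit{winding vector} of a walk in $G$ is the sum of $\bm w(C^*(i),C^*(j))$ over its steps $i\to j$. Fix a breadth-first spanning tree of $G_0$ with root $v_0$. For an oriented edge $ij$, consider the closed walk that follows the tree from $v_0$ to $i$, crosses to $j$, and follows the tree back. Let $\bm\omega_{ij}\in\Z^r$ be its winding vector, and let $\bm W_{ij}$ be the product of the measurements along it. Then $\bm W_{ij}$ is the conjugate by $\bm R^*_{v_0}$ of a word with exponent vector $\bm\omega_{ij}$.

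Let $\bm\phi_i\in\Z^r$ be the winding vector of the tree path from $v_0$ to $i$, and put $\bm S_{ij}=\bm s(C^*(i),C^*(j))$. Then $\bm\omega=\bm S+\nabla(\bm x_{C^*}-\bm\phi)$. Applying $\LS$ and reducing modulo $\Z^r$ removes $\bm\phi$:
\begin{equation}\label{eq:key}
\LS(\bm\omega)_i\equiv\bm x_{C^*(i)}+\LS(\bm S)_i+\text{constant}\pmod{\Z^r}.
\end{equation}
Least squares thus places each agent on a torus, at the center of its community plus an error $\LS(\bm S)_i$.

\section{A least-squares methodology}\label{sec:method}
The error in \eqref{eq:key} will be small at most agents of large degree, so we use those agents to locate the centers.

\begin{algorithm}[H]
\caption{Clustering by winding vectors}\label{alg:ls}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bm A$, $\bm T$, and a degree threshold $\Delta_0$
\State compute $\bm\omega$ on $G_0$, up to a global sign
\State $\bm y\leftarrow\LS(\bm\omega)\bmod\Z^r$ and $U\leftarrow\{i\in V_0:\deg(i)\geq\Delta_0\}$
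\State choose $\bm z_1,\dots,\bm z_K\in(8K)^{-1}\Z^r/\Z^r$ maximizing $\#\{i\in U:\min_k|\bm y_i-\bm z_k|\leq1/(8K)\}$
\State \textbf{Return:} $\widehat C(i)=\arg\min_k|\bm y_i-\bm z_k|$ for $i\in V_0$, and arbitrary labels elsewhere
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:decode}
If $\lambda>1$ and $\bm T$ is generic, then whp Algorithm \ref{alg:ls} can be carried out in polynomial time.
\end{prop}
\begin{proof}
Only line 2 needs an argument. The closed walks have length at most $\ell=O(\log n)$. Tabulate the traces and exponent vectors of the $n^{O(1)}$ words of length at most $2\ell$. By genericity, looking up $\tr\,\bm W_e$ gives $\pm\bm\omega_e$ for each edge $e$. If some $\bm\omega_{e_0}$ is nonzero, fix its sign arbitrarily. Looking up $\tr(\bm W_{e_0}\bm W_e)$ gives $\pm(\bm\omega_{e_0}+\bm\omega_e)$. This differs from $\pm(\bm\omega_{e_0}-\bm\omega_e)$ unless $\bm\omega_e=\bm0$, so it determines the sign of $\bm\omega_e$.
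\end{proof}

\section{Main result}\label{sec:main}
\subsection{Statement of the main result}

\begin{thm}[Main]\label{thm:main}
Let $K\geq3$, $p=a/n$ and $q=b/n$ with $a\geq0$ and $b>0$. Let $\bm T$ be generic and given.\\
(i) If $\lambda\leq1$, no estimator achieves weak recovery.\\
(ii) If $\lambda>1$, weak recovery is achievable in polynomial time. More precisely, run Algorithm \ref{alg:ls} with a sufficiently large constant $\Delta_0=\Delta_0(a,b,K)$. For every fixed $\Delta\geq0$, whp the fraction of agents of degree at least $\Delta$ that it mislabels, up to a permutation, is at most
\[
\mathrm{err}(\Delta)+o(1),\qquad \mathrm{err}(\Delta):=\E\big[\min\{1,\,1024\,rK^2\,\Res\}\;\big|\;\deg(o)\geq\Delta\big],
\]
and $\mathrm{err}(\Delta)\to0$ as $\Delta\to\infty$.
\end{thm}

\begin{rmk}
The bound depends on $a$ and $b$ only through $\lambda$. The reason is that, along a branch of $\mathcal T$, the partial sums of $\bm S$ form a martingale. They are the coordinates of the label chain lifted to the maximal abelian cover of the complete graph on $[K]$. In the Kesten--Stigum condition $\lambda\mu^2>1$, the eigenvalue $\mu=(a-b)/(K\lambda)$ of the label chain is thereby replaced by $\mu=1$. For $K=2$ the cover is trivial.
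\end{rmk}

\begin{thm}[Planar rotations]\label{thm:planar}
Let $\G=\SO(2)$, $K\geq3$, $a\geq0$, $b>0$ and $\lambda>1$, and let $\bm T$ be generic.\\
(i) Weak recovery is achievable in polynomial time without knowledge of $\bm T$.\\
(ii) There is a constant $\eta_0=\eta_0(a,b,K,\bm T)>0$ with the following property. Let an adversary who sees the whole instance replace the measurements by rotations $\widetilde{\bm A}_{ij}=\widetilde{\bm A}_{ji}^\top$ with
\[
\sum_{\{i,j\}\in E}\|\widetilde{\bm A}_{ij}-\bm A_{ij}\|_F^2\leq\eta_0n.
\]
Then weak recovery is achievable in polynomial time from $\widetilde{\bm A}$ and $\bm T$.
\end{thm}

Part (ii) allows noise of a small constant size on every edge, together with a small constant fraction of arbitrary outliers.

For the logarithmic region, put $P_{kk}=\alpha$ and $P_{kl}=\beta$ for $k\neq l$. For $k\neq k'$ and $\bm Q\in\G$, let $\mathcal S(k,k',\bm Q)=\{l:\bm T_{kl}=\bm Q\bm T_{k'l}\}$, and define
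\begin{equation}\label{eq:I}
I(\bm T)=\alpha+(K-1)\beta-\max_{k\neq k',\,\bm Q\in\G}\ \sum_{l\in\mathcal S(k,k',\bm Q)}\sqrt{P_{kl}P_{k'l}}.
\end{equation}

\begin{thm}[Exact recovery]\label{thm:exact}
Let $K\geq2$, $p=\alpha\log n/n$ and $q=\beta\log n/n$ with $\alpha,\beta>0$. Let $\bm T$ be arbitrary.\\
(i) If $I(\bm T)>K$, a polynomial-time algorithm that knows $\alpha,\beta,K$ but not $\bm T$ achieves exact recovery. Whp it also finds all the $\bm R_i^*$, up to one right factor in $\G$ per community.\\
(ii) If $I(\bm T)<K$, every estimator misses the partition with probability at least $1/2-o(1)$, even if it knows $\bm T$.
\end{thm}

\begin{rmk}
The set $\mathcal S(k,k',\bm Q)$ contains both $k$ and $k'$ if $\bm Q=\bm T_{kk'}$, and neither of them otherwise. For flat $\bm T$ it is $[K]$ or empty, so $I(\bm T)=(\sqrt\alpha-\sqrt\beta)^2$. For generic $\bm T$ and $K\geq3$, the nonempty sets are $\{k,k'\}$ and the other singletons, because every cycle of the complete graph has a nonzero exponent vector. Then $I(\bm T)=(K-2)\beta+\min\{(\sqrt\alpha-\sqrt\beta)^2,\alpha\}$. In particular, all group elements can be recovered even if no community induces a connected subgraph.
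\end{rmk}

\subsection{Proof of Theorem \ref{thm:main}}
We first compare the error $\LS(\bm S)$ with a local function, and then bound that function on $\mathcal T$. The comparison allows a small perturbation $\xi$, which is needed for Theorem \ref{thm:planar}. Until the last step we assume $\lambda>1$.

\subsubsection*{Locality of the least-squares error}
On a locally finite graph without isolated vertices, let $D$ be multiplication by the degree, and put
\[
H=\nabla(2D)^{-1}\nabla^*,\qquad J_h=(2D)^{-1}\nabla^*\sum_{j=0}^{h-1}(1-H)^j.
\]
Since $\nm{\nabla f}_2^2\leq\ip{f,2Df}$, the operator $H$ is self-adjoint with spectrum in $[0,1]$. The value $(J_h\theta)_i$ depends only on a ball of bounded radius around $i$, and
\begin{equation}\label{eq:resid}
\theta-\nabla J_h\theta=(1-H)^h\theta.
\end{equation}

\begin{lem}\label{lem:local}
For $t,\delta\in(0,1)$ there are $h$ and $\eta>0$ such that whp the following holds. For all forms $\theta,\xi$ on $G_0$ with $\nm\theta_\infty\leq1$ and $\nm\xi_1\leq\eta n$, there is $c\in\R$ such that
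\[
|\LS(\theta+\xi)_i-(J_h\theta)_i-c|\leq t
\]
for all but $\delta n$ vertices $i\in V_0$.
\end{lem}
\begin{proof}
Let $f=\LS(\theta+\xi)-J_h\theta$, let $c$ be a median of $f$, and let $g$ be $f-c$ truncated to $[-1,1]$. Truncation is monotone and $1$-Lipschitz, so $\nm{\nabla g}_2^2\leq\ip{\nabla g,\nabla f}$. The normal equations of least squares and \eqref{eq:resid} give
\[
\ip{\nabla g,\nabla f}=\ip{g,\nabla^*(1-H)^h\theta}+\ip{\nabla g,\xi}.
\]
The last term is at most $2\eta n$. For the first term we use $\|(2D)^{1/2}g\|_2^2\leq4|E|$ and
\[
\big\|(2D)^{-1/2}\nabla^*(1-H)^h\theta\big\|_2^2=\ip{\theta,H(1-H)^{2h}\theta}\leq|E|/h.
\]
Hence $\nm{\nabla g}_2^2\leq2|E|/\sqrt h+2\eta n$. Since $|E|=O(n)$, a large $h$ and a small $\eta$ make $\nm{\nabla g}_1/n$ as small as we wish. Lemma \ref{lem:poincare} then gives $|g_i|\leq t$ at all but $\delta n$ vertices. At these vertices $g_i=f_i-c$.
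\end{proof}

\begin{lem}\label{lem:tree}
Let $S$ be any coordinate of the form $\bm S$ on the labeled tree $\mathcal T$. On the event that $\mathcal T$ is infinite, $\E[(J_hS)_o^2\mid\text{shape of }\mathcal T]\leq\Res$ for every $h$.
\end{lem}
\begin{proof}
We have $(J_hS)_o=\ip{\gamma,S}$ for the finitely supported form $\gamma=\sum_{j<h}(1-H)^j\nabla(2D)^{-1}\mathbf 1_o$, which depends only on the shape. A child takes all labels other than its parent's with equal probability. By Lemma \ref{lem:harm}(i), the values of $S$, listed in breadth-first order, are therefore martingale differences bounded by $1$. So the conditional second moment is at most $\nm\gamma_2^2$.

Let $\varphi$ be square-summable with $\nabla^*\varphi=\mathbf 1_o$. Then $\nabla(2D)^{-1}\mathbf 1_o=H\varphi$, so $\gamma=(1-(1-H)^h)\varphi$ and $\nm\gamma_2\leq\nm\varphi_2$. Take the infimum over $\varphi$.
\end{proof}

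\begin{prop}\label{prop:error}
Fix $t,\delta\in(0,1)$ and finitely many local functions $F$ that take values in $[0,1]$ and ignore the labels. There is $\eta>0$ such that whp the following holds for every $\R^r$-valued form $\bm\xi$ whose coordinates have $\ell_1$ norm at most $\eta n$. For some $\bm c\in\R^r$, the set $\mathcal B$ of agents $i$ with $i\notin V_0$ or $|\LS(\bm S+\bm\xi)_i-\bm c|>t$ satisfies, for each $F$,
\[
\frac1n\sum_{i\in\mathcal B}F(i)\leq\E\left[F(o)\min\left\{1,\frac{4r\,\Res}{t^2}\right\}\right]+\delta.
\]
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:local} to each coordinate, with $t/2$ and $\delta/(2r)$. Apart from $\delta n/2$ exceptions, every $i\in\mathcal B\cap V_0$ has $|(J_h\bm S)_i|>t/2$, which is a local property. By \eqref{eq:lln}, Lemma \ref{lem:tree} and Chebyshev's inequality, the vertices with this property contribute at most the part of the expectation on $\{|\mathcal T|=\infty\}$, plus $o(1)$. The agents outside $V_0$ contribute $\E[F(o)\mathbf 1\{|\mathcal T|<\infty\}]+o(1)$, which is the rest of it.
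\end{proof}

\subsubsection*{Correctness of rounding}
\begin{lem}\label{lem:round}
Let $\bm c_1,\dots,\bm c_K\in\R^r/\Z^r$ have pairwise distances at least $1/K$. Given points $\bm y_i$, call $i\in V_0$ \emph{accurate} if $|\bm y_i-\bm c_{C^*(i)}|\leq1/(16K)$. Suppose that each label occupies a fraction at least $1/(2K)$ of $U$, and that a fraction at most $1/(8K)$ of $U$ is inaccurate. Then lines 4--5 of Algorithm \ref{alg:ls} label all accurate agents correctly, up to one permutation.
\end{lem}
\begin{proof}
The balls of radius $1/(8K)$ about the grid points nearest to the $\bm c_k$ cover all accurate agents. So the optimal balls miss a fraction at most $1/(8K)$ of $U$, and each label has an agent that is both accurate and covered. Hence each $\bm c_k$ is within $3/(16K)$ of some $\bm z_{\pi(k)}$, and $\pi$ is a permutation because the $\bm c_k$ are separated. An accurate agent with label $k$ is within $1/(4K)$ of $\bm z_{\pi(k)}$ and at least $3/(4K)$ from the other chosen points.
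\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By \eqref{eq:res}, $\mathrm{err}(\Delta)\to0$. Choose $\Delta_0$ with $\mathrm{err}(\Delta_0)\leq1/(16K)$. Apply Proposition \ref{prop:error} with $\bm\xi=\bm0$, $t=1/(16K)$, an arbitrarily small $\delta$, and the indicators of $\{\deg\geq\Delta_0\}$ and $\{\deg\geq\Delta\}$.

By \eqref{eq:key}, every agent outside $\mathcal B$ is accurate for centers $\bm c_k$ that form a translate of $(\bm x_k)$ or of $(-\bm x_k)$. These are $1/K$-separated by Lemma \ref{lem:harm}(ii). By \eqref{eq:lln}, each label occupies a fraction $1/K+o(1)$ of $U$. So Lemma \ref{lem:round} applies and only agents in $\mathcal B$ are mislabeled, which gives the stated bound.

For weak recovery, keep the labels of agents of degree at least $\Delta_0$ and give the others independent uniform labels. The fraction of correct labels is whp at least
\[
\frac1K+\Pr(\deg(o)\geq\Delta_0)\Big(1-\frac1{16K}-\frac1K\Big)-o(1).\qedhere
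\]
\end{proof}

\subsubsection*{The converse}
\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix agents $i\neq j$. For $\lambda\leq1$ the tree $\mathcal T$ is almost surely finite. So, with probability tending to one as $n\to\infty$ and then $M\to\infty$, the component of $i$ is a tree with at most $M$ vertices that avoids $j$.

Condition on $G$, on $\bm A$, and on the labels outside this tree, each of which whp occurs $(1+o(1))n/K$ times. The measurements on the tree are independent Haar elements whatever its labels are. The posterior weight of a labeling of the tree is thus a product over its edges, which is invariant under permutations of $[K]$, times a product over non-edges, which is constant up to a factor $1+o(1)$. Hence the posterior law of $C^*(i)$ is uniform up to $o(1)$.

For any estimator and any fixed permutation $\pi$, the variables $X_i=\mathbf 1\{\widehat C(i)=\pi(C^*(i))\}-1/K$ therefore satisfy $\E X_iX_j=o(1)$, uniformly in $i\neq j$. So $n^{-1}\sum_iX_i\to0$ in probability for each of the $K!$ permutations.
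\end{proof}

\section{Spectral clustering with voting}\label{sec:exact}
In the logarithmic region, a low-rank approximation of $\bm A$ classifies most agents and also contains the unknown $\bm T$. We then decide the label of each agent $v$ separately. Under each candidate label, every neighbor of $v$ casts a vote for the group element of $v$, and candidates with conflicting votes are discarded.

Put $\varepsilon=(\log\log n)^{-1/2}$ and $\varrho=\sqrt n(\log n)^{-1/8}$. The distance between block rows $\bm X$ and $\bm X'$ is $\min_{\bm Q\in\OO(d)}\nm{\bm X-\bm Q\bm X'}_F$, which one singular value decomposition computes.

\begin{algorithm}[H]
\caption{Spectral clustering with voting}\label{alg:vote}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bm A$, $\alpha$, $\beta$, $K$
\For{$v\in[n]$}
\State $\widehat{\bm M}\leftarrow\frac n{\log n}\times$ a best rank-$Kd$ approximation of $\bm A$ with agent $v$ deleted
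\For{$k\in[K]$}
\State $i_k\leftarrow$ a remaining block row of $\widehat{\bm M}$ with the most remaining rows within distance $\varrho$
\State set $C^v(j)=k$ for all remaining rows $j$ within $3\varrho$ of row $i_k$, and remove them
\EndFor
\State set $C^v(j)=1$ for the rows left over
\State for each $k$ and each neighbor $j$ of $v$, form the vote $\bm X_{kj}=\bm A_{vj}\widehat{\bm M}_{i_kj}^\top/P_{kC^v(j)}$
\State call $k$ admissible if all but $\varepsilon\log n$ of its votes are within $\varepsilon$ of one of them in $\nm\cdot_F$
\State $C^v(v)\leftarrow$ an admissible $k$ maximizing $\sum_{j\sim v}\log P_{kC^v(j)}$ (any $k$ if none is admissible)
\EndFor
\State permute the labels of each $C^v$ to agree best with $C^1$
\State \textbf{Return:} $\widehat C(v)=C^v(v)$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:vote}
If $I(\bm T)>K$, then Algorithm \ref{alg:vote} achieves exact recovery.
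\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:exact}(i)]
Proposition \ref{prop:vote} gives the partition. The average degree inside a community diverges, so whp each community induces a component containing almost all of its agents. Multiplying measurements along a spanning tree of this component gives $\widehat{\bm R}_i=\bm R_i^*\bm Q_k$ there, for some $\bm Q_k\in\G$. Whp an edge $ij$ joins the components of any two communities $k$ and $l$, and it gives $\widehat{\bm T}_{kl}=\widehat{\bm R}_i^\top\bm A_{ij}\widehat{\bm R}_j=\bm Q_k^\top\bm T_{kl}\bm Q_l$.

Since $\alpha+(K-1)\beta\geq I(\bm T)>K$, the graph $G$ is whp connected \cite{Abbe}. The rule $\widehat{\bm R}_i=\bm A_{ij}\widehat{\bm R}_j\widehat{\bm T}_{C^*(j)C^*(i)}$ then extends the identity $\widehat{\bm R}_i=\bm R_i^*\bm Q_{C^*(i)}$ to every agent.
\end{proof}

\section{Discussions and Conclusion}\label{sec:conc}
When all measurements come from one equivariant routine, a wrong alignment can be detected only through cycles that visit at least three communities. Two communities are then exactly as hard to recover as in the SBM. Three or more generic communities can be weakly recovered as soon as the graph has a giant component.

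Several questions remain. For $d\geq3$, our constant-degree algorithm needs the exact value of $\bm T$ and exact measurements. For $\SO(2)$ we remove each of these requirements, but not both at once. We also do not determine the best accuracy for a given $\lambda>1$, the weak recovery threshold when $\bm T$ is neither flat nor generic, or the boundary case $I(\bm T)=K$.

\begin{thebibliography}{99}\small
\bibitem{Abbe} E. Abbe, \emph{Community detection and stochastic block models: recent developments}, J. Mach. Learn. Res., 18 (2018).
\bibitem{AMMSS} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, and N. Srivastava, \emph{Group synchronization on grids}, arXiv:1706.08561.
\bibitem{AS} E. Abbe and C. Sandon, \emph{Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery}, FOCS, 2015.
\bibitem{BHN} R. Bacher, P. de la Harpe, and T. Nagnibeda, \emph{The lattice of integral flows and the lattice of integral cuts on a finite graph}, Bull. Soc. Math. France, 125 (1997).
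\bibitem{BvH} A. S. Bandeira and R. van Handel, \emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab., 44 (2016).
\bibitem{BJR} B. Bollob\'as, S. Janson, and O. Riordan, \emph{The phase transition in inhomogeneous random graphs}, Random Structures Algorithms, 31 (2007).
\bibitem{CHJ} L. Cereceda, J. van den Heuvel, and M. Johnson, \emph{Finding paths between 3-colorings}, J. Graph Theory, 67 (2011).
\bibitem{CCS} S. Chen, X. Cheng, and A. M.-C. So, \emph{Non-convex joint community detection and group synchronization via generalized power method}, arXiv:2112.14204.
\bibitem{SMV} V. de Silva, D. Morozov, and M. Vejdemo-Johansson, \emph{Persistent cohomology and circular coordinates}, Discrete Comput. Geom., 45 (2011).
\bibitem{FKZ1} Y. Fan, Y. Khoo, and Z. Zhao, \emph{Joint community detection and rotational synchronization via semidefinite programming}, arXiv:2105.06031.
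\bibitem{FKZ2} Y. Fan, Y. Khoo, and Z. Zhao, \emph{A spectral method for joint community detection and orthogonal group synchronization}, arXiv:2112.13199.
\bibitem{FZ} Y. Fan and Z. Zhao, \emph{Information limits of joint community detection and finite group synchronization}, arXiv:2412.16387.
\bibitem{GMZZ} C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, \emph{Achieving optimal misclassification proportion in stochastic block models}, J. Mach. Learn. Res., 18 (2017).
\bibitem{GBM} T. Gao, J. Brodzki, and S. Mukherjee, \emph{The geometry of synchronization problems and learning group actions}, arXiv:1610.09051.
\bibitem{KS} M. Kotani and T. Sunada, \emph{Standard realizations of crystal lattices via harmonic maps}, Trans. Amer. Math. Soc., 353 (2001).
\bibitem{LS} R. R. Lederman and A. Singer, \emph{A representation theory perspective on simultaneous alignment and classification}, arXiv:1607.03464.
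\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.
\bibitem{Mas} L. Massouli\'e, \emph{Community detection thresholds and the weak Ramanujan property}, STOC, 2014.
\bibitem{MNS1} E. Mossel, J. Neeman, and A. Sly, \emph{Reconstruction and estimation in the planted partition model}, Probab. Theory Related Fields, 162 (2015).
\bibitem{MNS2} E. Mossel, J. Neeman, and A. Sly, \emph{A proof of the block model threshold conjecture}, Combinatorica, 38 (2018).
\bibitem{SZY} A. M.-C. So, J. Zhang, and Y. Ye, \emph{On approximating complex quadratic optimization problems via semidefinite programming relaxations}, Math. Program., 110 (2007).
\bibitem{vdH} R. van der Hofstad, \emph{Random Graphs and Complex Networks, Volume 2}, Cambridge University Press, 2024.
\bibitem{WZ} L. Wang and Z. Zhao, \emph{Multi-frequency joint community detection and phase synchronization}, IEEE Trans. Signal Inf. Process. Netw., 9 (2023).
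\bibitem{YP} S.-Y. Yun and A. Prouti\`ere, \emph{Optimal cluster recovery in the labeled stochastic block model}, NIPS, 2016.
\end{thebibliography}

\begin{appendices}
\section{Proofs}
In the first two subsections we identify $\SO(2)$ with the unit complex numbers and write $\bm R_i^*=\chi(\vartheta_i)$. On an edge,
\[
A_{ij}=\chi\big(\vartheta_i-\vartheta_j+\ip{\bm w(C^*(i),C^*(j)),\bm\tau}\big),
\]
where $1,\tau_1,\dots,\tau_r$ are rationally independent.

\subsection{Proof of Theorem \ref{thm:planar}(i)}
Without $\bm\tau$, the data give $\bm\omega$ only up to a change of basis. The next two lemmas let us choose a basis at bounded distortion from the true one.

\begin{lem}\label{lem:generate}
Whp the vectors $\bm\omega_e$, $e\in E_0$, generate $\Z^r$.
\end{lem}
\begin{proof}
Their entries are at most $2n$ in absolute value. If they generate a proper subgroup, it lies in $\Lambda=\{\bm z:\ip{\bm m,\bm z}\equiv0\bmod\mathfrak p\}$ for a prime $\mathfrak p\leq n^{O(1)}$ and some $\bm m\not\equiv\bm0\bmod\mathfrak p$. Indeed, we may take $\mathfrak p=2$ if the rank is less than $r$, and a prime factor of the index otherwise. There are $n^{O(1)}$ such subgroups $\Lambda$.

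Write $G=G'\cup G''$, where $G'$ has a slightly smaller parameter $b$ but is still supercritical, and $G''$ independently contains each pair with different labels with probability $\Omega(1/n)$. Condition on $C^*$ and $G'$. By \eqref{eq:lln}, whp the giant component $V'$ of $G'$ has $\Omega(n)$ agents of each label. Whp $V'\subset V_0$. Let $\bm\phi'_i$ be the winding vector of a fixed path in $G'$ from a root to $i\in V'$. An edge $ij$ of $G''$ within $V'$ closes a walk with winding vector
\[
\bm z_{ij}=\bm\phi_i'+\bm w(C^*(i),C^*(j))-\bm\phi_j',
\]
which is an integer combination of the $\bm\omega_e$.

Fix $\Lambda$ and choose $\bm e_{kl}\notin\Lambda$. Around any triple in $V'$ with labels $1,k,l$, the three vectors $\bm z_{ij}$ sum to $\bm e_{kl}$, so one of them is outside $\Lambda$. There are $\Omega(n^3)$ such triples, and each pair lies in at most $n$ of them. Thus $\Omega(n^2)$ pairs with different labels have $\bm z_{ij}\notin\Lambda$, and $G''$ misses them all with probability $e^{-\Omega(n)}$. A union bound over $\Lambda$ finishes the proof.
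\end{proof}

For a form $\theta$, let $\mathcal E(\theta)=\nm{\theta-\nabla\LS(\theta)}_2^2$, summed over coordinates if $\theta$ is vector-valued.

\begin{lem}\label{lem:coercive}
There is $c=c(a,b,K)>0$ such that whp $\mathcal E(\ip{\bm m,\bm\omega})\geq cn|\bm m|^2$ for all $\bm m\in\R^r$.
\end{lem}
\begin{proof}
Call an edge \textit{heavy} if both ends have degree exactly $\Delta$. The labels of $\mathcal T$ are generated independently of its shape. So there are $\Omega(n)$ heavy edges, and for $k\neq l$ a fraction $2b/(K^2\lambda)+o(1)$ of them join labels $k$ and $l$.

Apply Proposition \ref{prop:error} with $\bm\xi=\bm0$, $t=1/(12r)$, and $F(i)$ equal to the number of heavy edges at $i$ divided by $\Delta$. Weighting $\mathcal T$ by $F(o)$ fixes $\deg(o)=\Delta$ and conditions only one subtree. By \eqref{eq:res}, for large $\Delta$ and then small $\delta$, the fraction of heavy edges with an end in $\mathcal B$ is below $b/(K^2\lambda)$. Hence, for each $k\neq l$, the residual
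\[
\bm\omega-\nabla\LS(\bm\omega)=\bm S-\nabla\LS(\bm S)
\]
is within $2t$ of $\bm s(k,l)$ on $\Omega(n)$ edges. By Lemma \ref{lem:harm}(iii), some $k\neq l$ has $|\ip{\bm m,\bm s(k,l)}|\geq|\bm m|/3$. On the corresponding edges, the residual of $\ip{\bm m,\bm\omega}$ has absolute value at least $|\bm m|/3-2tr|\bm m|=|\bm m|/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}(i)]
We observe $W_e=\chi(\ip{\bm\omega_e,\bm\tau})$, and we know a bound $\ell=O(\log n)$ on $|\bm\omega_e|$. An integer combination $\sum n_e\bm\omega_e$ vanishes if and only if $\prod W_e^{n_e}=1$. By Cramer's rule, a dependent family of at most $r+1$ of these vectors has a relation with coefficients at most $r!\,\ell^r$. Exhaustive search therefore finds edges $e_1,\dots,e_r$ whose winding vectors are a basis of $\mathbb Q^r$, together with the rational coordinates of every $\bm\omega_e$ in this basis.

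Enumerate all guesses for $\bm\omega_{e_1},\dots,\bm\omega_{e_r}$ with integer entries in $[-\ell,\ell]$. Each guess determines a form $\bm\omega'$. Among those that are integer-valued and generate $\Z^r$, select one minimizing $\mathcal E(\bm\omega')$. By Lemma \ref{lem:generate}, the true $\bm\omega$ is a candidate, and the selected form is $\bm B\bm\omega$ with $\bm B\in GL_r(\Z)$. Moreover,
\[
\mathcal E(\bm B\bm\omega)\leq\mathcal E(\bm\omega)=\mathcal E(\bm S)\leq r|E|=O(n).
\]
Lemma \ref{lem:coercive}, applied to the rows of $\bm B$, gives $|\bm B\bm z|\leq c_1|\bm z|$ for all $\bm z$, with a constant $c_1=c_1(a,b,K)\geq1$.

Run lines 3--5 of Algorithm \ref{alg:ls} on $\bm B\bm\omega$. In \eqref{eq:key} the centers become $\bm B\bm x_k$, which are still distinct points of $K^{-1}\Z^r/\Z^r$, and the error becomes $\bm B\LS(\bm S)_i$. The proof of Theorem \ref{thm:main}(ii) applies with $t=1/(16Kc_1)$ and a correspondingly larger $\Delta_0$.
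\end{proof}

\subsection{Proof of Theorem \ref{thm:planar}(ii)}
We raise the measurements to powers for which $\bm T$ is almost flat, and then linearize. The next lemma does the linearization, starting from the Gaussian rounding of a complex semidefinite program (see \cite{SZY}).

\begin{lem}\label{lem:phase}
For $\eta>0$ and every sufficiently large constant $N$, there is a randomized polynomial-time procedure with the following property, whp over $G$. Its input is
\[
Z_{ij}=\psi_i\overline{\psi_j}\,\chi\big((\sigma_{ij}+\nu_{ij})/N\big),\qquad\{i,j\}\in E_0,
\]
where $|\psi_i|=1$ and the forms $\sigma,\nu$ satisfy $\nm\sigma_\infty\leq1$ and $\nm\nu_2^2\leq n/N$. With probability $1-2^{-n}$ it returns
\[
\widehat\psi_i=\psi_i\,\chi\big((c-\LS(\sigma+\xi)_i)/N\big),\qquad i\in V_0,
\]
for some $c\in\R$ and some form $\xi$ with $\nm\xi_1\leq\eta n$.
\end{lem}
\begin{proof}
Implicit constants in this proof do not depend on $N$. Minimize $\sum_{E_0}\nm{\bm Y_i-Z_{ij}\bm Y_j}_2^2$ over unit vectors $\bm Y_i\in\mathbb C^n$, to additive accuracy $n/N^2$. This is a semidefinite program. Taking $\bm Y_i$ to be $\psi_i$ times a fixed unit vector shows that its value is $O(n/N^2)$.

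For a standard complex Gaussian vector $\bm g$, put $z_i=\bm g^\top\bm Y_i$ and $u_i=z_i/|z_i|$. Then $|u_i-Z_{ij}u_j|\leq2|z_i-Z_{ij}z_j|/|z_i|$. Since $\E|z_i|^{-9/5}$ is finite, H\"older's inequality with exponents $6$ and $6/5$ gives
\[
\E|u_i-Z_{ij}u_j|^{3/2}=O\big(\nm{\bm Y_i-Z_{ij}\bm Y_j}_2^{3/2}\big).
\]
With probability $1-2^{-n}$, the best of $n$ trials thus has $\sum_{E_0}|u_i-Z_{ij}u_j|^{3/2}=O(nN^{-3/2})$. Define a form $\theta$ by $\chi(\theta_{ij}/N)=\overline{u_i}Z_{ij}u_j$ and $|\theta_{ij}|\leq N/2$. Then $\sum|\theta_e|^{3/2}=O(n)$. The procedure returns
\[
\widehat\psi_i=u_i\,\chi(-\LS(\theta)_i/N).
\]

For the analysis, write $u_i=\psi_i\chi(f_i/N)$ with $f_i\in\R/N\Z$, and put $\zeta=\theta-\sigma-\nu$. Then $\zeta\equiv\nabla f\pmod N$ and $\sum|\zeta_e|^{3/2}=O(n)$. We look for a real lift $\tilde f$ of $f$ with $\nabla\tilde f$ close to $\zeta$.

Fix $\delta>0$. The real and imaginary parts of $\chi(f/N)$ have gradients of $\ell_1$ norm $O(n/N)$. By Lemma \ref{lem:poincare}, for large $N$ all but $\delta n$ of the $f_i$ lie in one arc of length $N/4$. Choose $y$ uniformly in the opposite arc of length $N/4$, and lift $f$ to $\tilde f:V_0\to[y,y+N)$.

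The quantity $|\zeta_{ij}-(\nabla\tilde f)_{ij}|$ is $N$ times the number of passages through $y$ of the path that starts at $f_i$ and has signed length $\zeta_{ij}$. Its expectation is at most $4|\zeta_{ij}|$. It is zero unless $|\zeta_{ij}|\geq N/4$ or the edge meets one of the $\delta n$ exceptional vertices. Since $\sum\deg(i)^2=O(n)$, there are $O((N^{-3/2}+\sqrt\delta)n)$ such edges. By H\"older's inequality, some $y$ gives
\[
\|\zeta-\nabla\tilde f\|_1=O\big((N^{-3/2}+\sqrt\delta)^{1/3}n\big).
\]
For small $\delta$ and large $N$, the form $\xi=\nu+\zeta-\nabla\tilde f$ therefore has $\nm\xi_1\leq\eta n$. Finally $\theta=\sigma+\xi+\nabla\tilde f$, so $\LS(\theta)=\LS(\sigma+\xi)+\tilde f-c$ for a constant $c$. This gives the formula for $\widehat\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}(ii)]
Put $t=1/(32K)$. By \eqref{eq:res}, choose $\Delta_0$ so that
\[
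\E\big[\min\{1,4r\,\Res/t^2\}\;\big|\;\deg(o)\geq\Delta_0\big]\leq1/(32K),
\]
and let $\delta=\Pr(\deg(o)\geq\Delta_0)/(64K)$. Choose $\eta$ small enough for Proposition \ref{prop:error} with $(t,\delta)$ and $F=\mathbf 1\{\deg\geq\Delta_0\}$, and for Lemma \ref{lem:local} with $(t,\delta/r)$. Then take $N$ to be a large integer for which Lemma \ref{lem:phase} holds.

Fix a coordinate, with basis vector $\bm e$, and let $x_k$ and $S$ denote that coordinate of $\bm x_k$ and $\bm S$. By Kronecker's theorem, there is an integer $m$ such that $m\bm\tau$ is within $N^{-3}$ of $\bm e/N$ modulo $\Z^r$. Consider the entrywise powers $\widetilde A^{\,m}$ and $\widetilde A^{\,Nm}$. They have the form required by Lemma \ref{lem:phase}, with
\[
\psi_i=\chi\big(m\vartheta_i-x_{C^*(i)}/N\big),\ \ \sigma=S,\qquad\text{and}\qquad\psi_i'=\chi(Nm\vartheta_i),\ \ \sigma'=0,
\]
respectively. In both cases the approximation of $\bm e/N$ contributes at most $1/N$ per edge to $\nu$, and the adversary contributes a form of squared norm at most $N^4m^2\eta_0n$. So $\nm\nu_2^2\leq n/N$ once $N$ is large and $\eta_0$ is small enough for all $r$ coordinates. The two outputs satisfy
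\[
\widehat\psi_i'\,\big(\overline{\widehat\psi_i}\big)^N=\chi\Big(x_{C^*(i)}+\LS(S+\xi)_i-\tfrac1N\LS(\xi')_i+\text{constant}\Big),
\]
with $\nm\xi_1,\nm{\xi'}_1\leq\eta n$. Use the argument of this number, divided by $2\pi$, as the corresponding coordinate of $\bm y_i$.

Proposition \ref{prop:error} controls the first error term. By Lemma \ref{lem:local} with $\theta=0$, the second is within $t$ of a constant in all coordinates, outside a set of $\delta n$ agents. Hence, among agents of degree at least $\Delta_0$, a fraction at most $1/(16K)+o(1)$ is inaccurate or outside $V_0$. Lemma \ref{lem:round} applies, and weak recovery follows as in the proof of Theorem \ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:vote}}
\begin{proof}
Condition on $\bm R^*$ and on labels with class sizes $(1+o(1))n/K$. Fix $v$, and put $\bm M_{ij}=P_{C^*(i)C^*(j)}\bm R_i^*\bm T_{C^*(i)C^*(j)}\bm R_j^{*\top}$ for all $i,j\neq v$. This matrix has rank at most $Kd$.

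\textit{The spectral step.} We use the following consequence of \cite[Corollary 3.12 and Remark 3.13]{BvH}. An $n\times n$ matrix with independent, centered, uniformly bounded entries of variance $O(\log n/n)$ has norm $O(\sqrt{\log n})$ with probability $1-O(n^{-3})$. Apply this to the upper triangular part of each of the $d^2$ scalar matrices that make up $\bm A-\E\bm A$. With $v$ deleted, we get $\|\bm A-\frac{\log n}n\bm M\|=O(\sqrt{\log n})$. Since $\widehat{\bm M}-\bm M$ has rank at most $2Kd$,
\[
\|\widehat{\bm M}-\bm M\|_F^2=O(n^2/\log n).
\]
Call a block row \textit{good} if its error is at most $\sqrt n(\log n)^{-1/4}=o(\varrho)$. All but $O(n/\sqrt{\log n})$ rows are good.

Rows of $\bm M$ with the same label are at distance zero. Rows with labels $k\neq k'$ are at distance $\Omega(\sqrt n)$. Otherwise, by compactness, some $\bm Q$ would satisfy $P_{kl}\bm T_{kl}=P_{k'l}\bm Q\bm T_{k'l}$ for all $l$. That would force $\alpha=\beta$ and $\mathcal S(k,k',\bm Q)=[K]$, so $I(\bm T)=0$.

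At each greedy step, the selected ball therefore has at least $(1-o(1))n/K$ rows and contains a good one. The step removes all good rows of that label and no other good row. After relabeling, $C^v$ has $O(n/\sqrt{\log n})$ errors, which also justifies line 13. In addition, there are $\bm Q_k\in\OO(d)$ with
\[
\sum_j\big\|\widehat{\bm M}_{i_kj}-P_{kC^*(j)}\bm Q_k\bm T_{kC^*(j)}\bm R_j^{*\top}\big\|_F^2\leq4\varrho^2.
\]
Call $j$ \textit{reliable} if $C^v(j)=C^*(j)$ and, for every $k$, the $j$-th norm in this sum is at most $\varepsilon P_{kC^*(j)}/2$. For large $n$, at most $n(\log n)^{-1/5}$ agents are unreliable.

\textit{The voting step.} The edges at $v$ are independent of everything used so far. The number of unreliable neighbors of $v$ has mean $O((\log n)^{4/5})$, so it exceeds $\varepsilon\log n$ with probability at most
\[
\big(O((\log n)^{-1/5})/\varepsilon\big)^{\varepsilon\log n}=n^{-\omega(1)}.
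\]
Exclude this event. Let $k=C^*(v)$, and let $D_l$ count the neighbors of $v$ with true label $l$. For a candidate $k'$, the vote of a reliable neighbor with label $l$ is within $\varepsilon/2$ of
\[
\bm R_v^*\,\bm T_{kl}\bm T_{k'l}^\top\,\bm Q_{k'}^\top.
\]
For $k'=k$ this does not depend on $l$, so $k$ is admissible.

Suppose that some $k'\neq k$ is selected. The distinct values of $\bm T_{kl}\bm T_{k'l}^\top$ are a constant distance apart. So, for one of the finitely many sets $\mathcal S=\mathcal S(k,k',\bm Q)$,
\begin{equation}\label{eq:bad}
\sum_{l\notin\mathcal S}D_l\leq2\varepsilon\log n\qquad\text{and}\qquad\sum_lD_l\log\frac{P_{k'l}}{P_{kl}}\geq-O(\varepsilon\log n).
\end{equation}
These inequalities also hold if $v$ is isolated. Put $z_l=\sqrt{P_{k'l}/P_{kl}}$ for $l\in\mathcal S$, and $z_l=\varepsilon\sqrt{P_{k'l}/P_{kl}}$ otherwise. On \eqref{eq:bad} we have $\prod_lz_l^{D_l}\geq n^{-o(1)}$, because $\varepsilon\log(1/\varepsilon)\to0$. The $D_l$ are independent binomials, so
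\[
\E\prod_lz_l^{D_l}\leq\exp\Big(\frac{\log n}K\Big(\sum_lP_{kl}(z_l-1)+o(1)\Big)\Big)\leq n^{-I(\bm T)/K+o(1)}.
\]
By Markov's inequality, $v$ is mislabeled with probability $o(1/n)$. A union bound over $v$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}(ii)}
\begin{proof}
Let $k,k',\bm Q$ attain the maximum in \eqref{eq:I}, and let $\mathcal S=\mathcal S(k,k',\bm Q)$. Put $t_l=\sqrt{P_{kl}P_{k'l}}$ for $l\in\mathcal S$ and $t_l=0$ otherwise. Since $\mathcal S$ contains both or neither of $k$ and $k'$, we have $t_k=t_{k'}$ and $\sum_lt_l\log(t_l/P_{kl})=0$.

Let $W$ consist of the first $\lfloor n/\log^3n\rfloor$ agents. Call $v\in W$ \textit{ambiguous} if its label is $k$ or $k'$, it has no neighbor in $W$, and it has exactly $\lfloor t_l\log n/K\rfloor$ neighbors of each label $l$ outside $W$. Whp all class sizes are within $n^{2/3}$ of $n/K$, and $\Omega(|W|)$ agents of $W$ have label $k$ and no neighbor in $W$. Given the labels and the edges inside $W$, these agents are ambiguous independently. By Stirling's formula, each is ambiguous with probability
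\[
n^{-\frac1K\sum_l\left(P_{kl}-t_l+t_l\log(t_l/P_{kl})\right)+o(1)}=n^{-I(\bm T)/K+o(1)}.
\]
As $I(\bm T)<K$, whp there is an ambiguous agent. Let $v$ be the first one.

Replace its data $(k,\bm R)$ by $(k',\bm R\bm Q)$, or $(k',\bm R)$ by $(k,\bm R\bm Q^\top)$, and keep the graph. Since $v$ has no neighbor in $W$, the set of ambiguous agents does not change, so this map is an involution. It preserves Haar measure. It also preserves $\bm A$, because $\bm Q\bm T_{k'l}=\bm T_{kl}$ for the label $l$ of every neighbor of $v$.

The agent $v$ has equally many neighbors with labels $k$ and $k'$. So the probability of $G$ given the labels changes only through non-edges, by a factor
\[
\Big(\frac{1-p}{1-q}\Big)^{O(n^{2/3})}=1+o(1).
\]
The involution changes the partition, so an estimator is correct on at most one configuration in each pair. Its success probability is at most $1/2+o(1)$.
\end{proof}
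\end{appendices}
\end{document}
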